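\documentclass[11pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{{\rm dist}}

\title{Stationary Points and Metric Subregularity of Regularized Student's \(t\)-Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Student's \(t\)-regression with an \(\ell_1\) or a group penalty is a standard test problem for nonconvex proximal Newton methods, whose local theory assumes an error bound of some order \(q\) on the stationary set. We ask what this set and this order can be. For arbitrary data and any convex piecewise linear-quadratic regularizer, we prove that the stationary points have only finitely many fitted vectors. With \(m\) observations and the \(\ell_1\) penalty, a sign pattern of rank \(s\) carries at most \(2^s\binom{m}{s}\) of them, and this bound is attained. The KKT residual mapping is always metrically \(q\)-subregular with \(q=3^{-m}\), whatever the number of variables. Exponentially small orders do occur: the worst order is \(2^{-\Theta(m)}\) for weighted observations, even at a global minimizer, and at most \(2^{-\Omega(\sqrt m)}\) for unit weights. For the group penalty finiteness fails. We construct an instance with an arc of global minimizers whose fitted vectors are all different.
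\end{abstract}

\section{Introduction}\label{sec:intro}
We study the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\varphi(x):=f(x)+g(x),\qquad f(x):=\sum_{i=1}^m w_i\log\bigl(1+(Ax-b)_i^2/\nu\bigr),
\end{equation}
with \(A\in\R^{m\times n}\), \(b\in\R^m\), \(\nu>0\), weights \(w_i>0\), and a proper closed convex function \(g\). Unit weights give the usual Student's \(t\)-regression~\cite{AFHL12}, and integer weights describe repeated observations. The two regularizers of main interest are
\[
g(x)=\lambda\|x\|_1\qquad\text{and}\qquad g(x)=\lambda\sum_{J\in\mathcal J}\|x_J\|,
\]
where \(\lambda>0\) and \(\mathcal J\) is a partition of \(\{1,\dots,n\}\). We call \(Ax\) the \emph{fitted vector} of \(x\). The stationary set \(\cS=\{x: -\nabla f(x)\in\partial g(x)\}\) is the zero set of the KKT residual mapping \(\cG(x)=x-{\rm prox}_g(x-\nabla f(x))\). This mapping is \emph{metrically \(q\)-subregular} at \(\bar x\in\cS\) if, for some \(\kappa>0\),
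\begin{equation}\label{eq:EB}
\dist(x,\cS)\le\kappa\|\cG(x)\|^q\qquad\text{for all \(x\) near \(\bar x\).}
\end{equation}

Problem~\eqref{eq:P} is a common benchmark for Newton-type methods~\cite{MU14,KL21,LPWY24,VK24,Z24}. Zhu~\cite{Z24} analyzes an inexact proximal Newton method under~\eqref{eq:EB} with \(q>1\) and tests it with both regularizers. Liu et al.~\cite{LPWY24} use H\"olderian error bounds in order to cover nonisolated stationary points, and they suggest, from numerical evidence, that the points reached in the \(\ell_1\) problem are likely to be nonisolated. Lee and Wright~\cite{LW26} point out that \(\|\cG(x)\|=\mathcal O(\dist(x,\cS))\), which excludes \(q>1\) outside trivial cases. This leaves a question about the benchmark itself that seems not to have been asked: \emph{can Problem~\eqref{eq:P} have a continuum of essentially different stationary points, and which order in~\eqref{eq:EB} does it satisfy?}

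The known results cover other situations. For a polyhedral \(g\), the order \(q=1\) holds when \(f\) is quadratic or is a smooth strongly convex function of \(Ax\)~\cite{LT93,TY09}. The lasso has one fitted vector, and one solution when the columns of \(A\) are in general position~\cite{T13}. For nonconvex robust regression, Mei et al.~\cite{MBM18} obtain a unique local minimizer with high probability under a statistical model with enough samples. For \(n=1\) and \(g=0\), stationarity is a polynomial equation of degree at most \(2m-1\); its real roots in the Cauchy location model are studied in~\cite{R85}. For general \(n\) and \(g=0\), the function \(e^f\) is a product of powers of complex affine functions. The critical points of such products were counted by Varchenko~\cite{V95} for real arrangements, and by Orlik and Terao~\cite{OT95} for generic exponents; see also Huh~\cite{H13}. The idea of excluding curves of critical points by a nonzero residue comes from that literature. Finally, general effective \L ojasiewicz inequalities~\cite{K99,LMP15}, applied to polynomials of degree \(\mathcal O(m)\) in \(n\) variables, give exponents of the type \(m^{-\mathcal O(n)}\). They do not tell whether exponentially small orders occur for a loss as special as ours.

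We use the following assumption in Sections~\ref{sec:stat} and~\ref{sec:subreg}. It covers the \(\ell_1\) norm, the elastic net, the fused lasso and polyhedral constraints. No condition is placed on the data.
\begin{assumption}\label{ass:plq}
The function \(g\) is proper, convex and piecewise linear-quadratic.
\end{assumption}

We prove the following.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:plq}, the set \(A(\cS)\) is finite. For the \(\ell_1\) penalty we find the exact maximal number of fitted vectors with a given sign pattern, and \(\cS\) is finite for every \(b\), \(\lambda\) and \(\nu\) when the columns of \(A\) are in general position (Theorem~\ref{th:finite}).
\item[(b)] Under Assumption~\ref{ass:plq}, inequality~\eqref{eq:EB} holds with \(q=3^{-m}\). For the \(\ell_1\) penalty it holds with \(q=1\) for almost all \((b,\lambda)\) (Theorem~\ref{th:eb}). However, it can fail for every \(q>2^{-k}\), both with \(5k+4\) weighted observations at a global minimizer, and with \(2k^2+5k+2\) unweighted observations in \(4k+2\) variables (Theorem~\ref{th:lower}).
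\item[(c)] For the group penalty, even the global minimizers can have infinitely many fitted vectors (Theorem~\ref{th:group}).
\end{enumerate}

Section~\ref{sec:stat} treats the stationary set, Section~\ref{sec:subreg} the order of subregularity, and Section~\ref{sec:group} the group penalty. Section~\ref{sec:con} lists what remains open.

\section{The stationary set}\label{sec:stat}
In this section, we write stationarity as a polynomial system and show that this system has no curve of solutions, even over \(\mathbb C\). Dividing \(A\) and \(b\) by \(\sqrt\nu\), we take \(\nu=1\) from now on. Put
\[
\psi(t)=\log(1+t^2),\qquad h(r)=\sum_{i=1}^mw_i\psi(r_i),\qquad E_i(r,y)=(1+r_i^2)y_i-2w_ir_i .
\]
Then \(f(x)=h(Ax-b)\), and for real \((r,y)\) the equation \(E(r,y)=0\) means \(y=\nabla h(r)\). We denote by \(L_H\) a Lipschitz constant of \(\nabla f\), and by \(\one\) the vector of ones.

\subsection{Zeros on antimonotone subspaces}
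We call an affine subspace \(\cA\subseteq\R^m\times\R^m\) \emph{antimonotone} if \(\langle r-r',y-y'\rangle\le0\) for all \((r,y),(r',y')\in\cA\). Its complexification \(\cA_{\mathbb C}\) is the set of complex solutions of the equations that define \(\cA\).

\begin{lemma}\label{lem:nocurve}
If \(\cA\) is antimonotone, then \(E\) has finitely many zeros on \(\cA_{\mathbb C}\).
\end{lemma}
\begin{proof}
Otherwise the zero set contains an irreducible affine algebraic curve. Its projective closure has a point at infinity. Parametrizing a branch at that point, we obtain zeros
\[
(r(t),y(t))=\sum_{k\ge-K}\xi^{(k)}t^k,\qquad \xi^{(k)}=(r^{(k)},y^{(k)}),\qquad K\ge1,\quad\xi^{(-K)}\ne0,
\]
for all small complex \(t\ne0\). Let \(\mathcal L\) be the direction space of \(\cA\). For \(k\neq0\), the real and imaginary parts of \(\xi^{(k)}\) lie in \(\mathcal L\). The equation \(E_i=0\) excludes \(1+r_i^2=0\), so
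\[
y_i=\frac{w_i}{r_i-\mathrm i}+\frac{w_i}{r_i+\mathrm i}.
\]
Let \(I_1=\{i:r_i^{(-K)}\ne0\}\) and \(I_2=\{i:y_i^{(-K)}\ne0\}\), and let \(t\to0\). If \(i\in I_1\), then \(r_iy_i\to2w_i\). Hence \(y_i\) vanishes to order exactly \(K\), and \(r_i^{(-K)}y_i^{(K)}=2w_i\). If \(i\in I_2\), then \(r_i\) tends to some \(\zeta\in\{\pm\mathrm i\}\) and \((r_i-\zeta)y_i\to w_i\). Hence \(r_i^{(K)}y_i^{(-K)}=w_i\). In particular, \(I_1\cap I_2=\emptyset\).

Consider the symmetric bilinear form \(\beta((r,y),(r',y'))=r^\top y'+r'^\top y\). We have shown that
\begin{equation}\label{eq:residue}
\beta(\xi^{(-K)},\xi^{(K)})=2\sum_{i\in I_1}w_i+\sum_{i\in I_2}w_i>0 .
\end{equation}
On the other hand, \(\beta\) is negative semidefinite on \(\mathcal L\). If \(\xi\) is the real or the imaginary part of \(\xi^{(-K)}\), then \(\beta(\xi,\xi)=0\) because \(I_1\cap I_2=\emptyset\). Semidefiniteness gives \(\beta(\xi,\cdot)=0\) on \(\mathcal L\). Thus \(\beta(\xi^{(-K)},\xi^{(K)})=0\), contrary to~\eqref{eq:residue}.
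\end{proof}

We need two classical facts about \(m\) polynomial equations in \(m\) complex unknowns. First, if an isolated zero has multiplicity \(\mu\), then every monomial of degree \(\mu\) centered at that zero belongs to the local ideal of the equations~\cite[Sec.~5]{AGV85}. Second, the multiplicities of the isolated zeros sum to at most the product of the degrees. If the unknowns form two blocks of sizes \(s\) and \(m-s\), in which each equation has degrees at most \(d_1\) and \(d_2\), then this sum is also at most \(\binom ms d_1^sd_2^{m-s}\) (the two-homogeneous B\'ezout bound~\cite{MS87}).

\begin{lemma}\label{lem:count}
Let \(\cA\) be antimonotone and \(N=3^m\). Then \(E\) has at most \(N\) zeros on \(\cA\), and for each zero \(\bar\xi\) there is \(C>0\) with
\begin{equation}\label{eq:loj}
\|\xi-\bar\xi\|^N\le C\|E(\xi)\|\qquad\text{for all \(\xi\in\cA\) near \(\bar\xi\).}
\end{equation}
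If \(\cA\) is a translate of \(\cU\times\cU^\perp\) for a subspace \(\cU\) of dimension \(s\), the same holds with \(N=2^s\binom ms\).
\end{lemma}
\begin{proof}
On the direction space of \(\cA\) we have \(\|r+y\|\le\|r-y\|\). So this space is described by \(r+y=T(r-y)\), where \(T\) is a linear nonexpansive map defined on a subspace of \(\R^m\). Extending \(T\) by zero on the orthogonal complement enlarges \(\cA\) to an antimonotone subspace of dimension \(m\). We may therefore assume \(\dim\cA=m\).

Now \(E=0\) on \(\cA_{\mathbb C}\) is a square system of degree at most three, and all its zeros are isolated by Lemma~\ref{lem:nocurve}. In the product case, the degrees in the two blocks are at most \(2\) and \(1\). In both cases the multiplicities sum to at most \(N\). The first fact above then gives~\eqref{eq:loj}.
\end{proof}

\subsection{Finiteness of the fitted vectors}
Under Assumption~\ref{ass:plq}, the graph of \(\partial g\) is a union of finitely many polyhedra~\cite[Prop.~12.30]{RW98}, which we call \emph{pieces}. For a piece \(P\), define
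\begin{equation}\label{eq:AP}
\cA_P=\{(Ax-b,y):(x,-A^\top y)\in{\rm aff}\,P\}.
\end{equation}
A difference of two points of \({\rm aff}\,P\) is a multiple of a difference of two points of \(P\). Since \(\partial g\) is monotone, \(\cA_P\) is antimonotone or empty.

For \(g=\lambda\|\cdot\|_1\), there is one piece for each \(\sigma\in\{0,\pm1\}^n\). With \(I={\rm supp}(\sigma)\), it consists of the pairs \((x,v)\) such that \(\sigma_jx_j\ge0\), \(v_j=\lambda\sigma_j\) for \(j\in I\), and \(x_j=0\), \(|v_j|\le\lambda\) for \(j\notin I\). If \(A_I\) is the matrix of the columns indexed by \(I\), then~\eqref{eq:AP} becomes
\begin{equation}\label{eq:Asigma}
\cA_\sigma=(\cU-b)\times\{y:A_I^\top y=-\lambda\sigma_I\},\qquad\cU={\rm range}(A_I).
\end{equation}
This set is empty or a translate of \(\cU\times\cU^\perp\). We call \(\dim\cU\) the \emph{rank} of \(\sigma\). As in~\cite{T13}, the columns of \(A\) are in \emph{general position} if any \(\min\{n,m+1\}\) of them, taken with arbitrary signs, are affinely independent.

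\begin{theorem}\label{th:finite}
Let Assumption~\ref{ass:plq} hold, and let \(A\), \(b\) and the weights be arbitrary.
\begin{enumerate}
\item[(a)] The set \(A(\cS)\) is finite. Moreover, \(\cS\) is a finite disjoint union of closed convex sets, on each of which \(Ax\) and \(\varphi(x)\) are constant.
\item[(b)] Let \(g=\lambda\|\cdot\|_1\). The stationary points with a given sign pattern of rank \(s\) have at most \(2^s\binom ms\) fitted vectors. For all \(1\le s\le m\) and all weights, this number is attained by some \(A\), \(b\) and \(\lambda\).
\item[(c)] If \(g=\lambda\|\cdot\|_1\) and the columns of \(A\) are in general position, then \(\cS\) is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let \(x\in\cS\), \(r=Ax-b\) and \(y=\nabla h(r)\). Then \((x,-A^\top y)\) lies in some piece \(P\), so \((r,y)\) is a zero of \(E\) on \(\cA_P\). By Lemma~\ref{lem:nocurve}, \(A(\cS)\) is finite. Given \(z\in A(\cS)\), put \(y=\nabla h(z-b)\) and \(v=-A^\top y\). The stationary points with fitted vector \(z\) form the closed convex set \(\{x:Ax=z,\ v\in\partial g(x)\}\). On it, \(g(x)=\langle v,x\rangle-g^*(v)=-\langle y,z\rangle-g^*(v)\) is constant.

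(b) The bound follows from~\eqref{eq:Asigma} and Lemma~\ref{lem:count}. To attain it, let \(n=s\) and choose \(\hat A\in\R^{m\times s}\) and \(\hat b\in\R^m\) generically. Then, for every set \(B\) of \(s\) rows, the corresponding submatrix \(\hat A^B\) is invertible, the point \(x^B=(\hat A^B)^{-1}\hat b_B\) has nonzero residuals outside \(B\), and \(c^B=(\hat A^B)^{-\top}\one\) has no zero entry. After a translation of \(x\), all the points \(x^B\) lie in the open positive orthant. Fix \(\hat\lambda>0\) with \(\hat\lambda|c^B_i|<w_i\) for all \(B\) and \(i\in B\), and set \((A,b,\lambda)=(\hat A,\hat b,\hat\lambda)/\epsilon\).

Substitute \(x=x^B+\epsilon(\hat A^B)^{-1}\rho\) and let \(\epsilon\to0\). Since \(\psi'\) and \(\psi''\) vanish at infinity, the first and second derivatives of \(\varphi\) in \(\rho\) converge locally uniformly to those of
\[
\sum_{i\in B}\bigl(w_i\psi(\rho_i)+\hat\lambda c^B_i\rho_i\bigr).
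\]
Each summand has two nondegenerate critical points. The resulting \(2^s\) critical points persist for small \(\epsilon\), and they converge to \(x^B\) in the variable \(x\). The \(\binom ms\) points \(x^B\) are distinct and \(A\) is injective, so we obtain \(2^s\binom ms\) fitted vectors with sign pattern \(\one\).

(c) We use the argument given for the lasso in~\cite{T13}. With \(z,y,v\) as in (a), every stationary point with fitted vector \(z\) is supported in \(I=\{j:|v_j|=\lambda\}\). The signed columns \({\rm sign}(v_j)A_j\), \(j\in I\), lie in the hyperplane \(\{a:\langle y,a\rangle=-\lambda\}\). By general position there are at most \(m\) of them, and they are affinely independent. As the hyperplane misses the origin, they are linearly independent. Hence \(z\) determines the point.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] A stationary point can be nonisolated only along \(\ker A\), as for the lasso. The singularity of \(\nabla^2f\), which is automatic when \(m<n\), does not indicate a continuum of stationary points.
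\item[(ii)] If a bounded sequence has stationary cluster points and \(\|x_{k+1}-x_k\|\to0\), its cluster set is connected. Then \(Ax_k\) converges by (a), and \(x_k\) converges in case (c). This applies to~\cite[Algorithm~1]{Z24} on the \(\ell_1\) problem, with no error bound assumed.
\end{itemize}
\end{remark}

\section{The order of metric subregularity}\label{sec:subreg}
In this section, we first find an order that is valid for all data. We then show by examples that an exponential dependence on the size of the problem is unavoidable.

\subsection{An order valid for all data}
\begin{theorem}\label{th:eb}
Let Assumption~\ref{ass:plq} hold.
\begin{enumerate}
\item[(a)] Inequality~\eqref{eq:EB} holds at every \(\bar x\in\cS\) with \(q=1/N\), where \(N=3^m\). For \(g=\lambda\|\cdot\|_1\), one can take
\[
N=\max_{0\le s\le{\rm rank}A}2^s\binom ms\le\min\{3^m,(2m)^n\}.
\]
\item[(b)] Let \(g=\lambda\|\cdot\|_1\), and fix \(A\) and the weights. For all but finitely many \(\lambda>0\), and then for almost every \(b\), inequality~\eqref{eq:EB} holds with \(q=1\) at every \(\bar x\in\cS\).
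\end{enumerate}
\end{theorem}
\begin{proof}
(a) For \(x\) near \(\bar x\), put
\[
\delta=\|\cG(x)\|,\quad x^+=x-\cG(x),\quad v=\cG(x)-\nabla f(x),\quad r=Ax^+-b,\quad y=\nabla h(r).
\]
Let \(\bar v,\bar r,\bar y\) be their values at \(x=\bar x\). We have \(v\in\partial g(x^+)\) and \(\|v+A^\top y\|\le(1+L_H)\delta\). The pieces are closed and finite in number. So, for \(x\) close to \(\bar x\), the pair \((x^+,v)\) lies in a piece \(P\) that contains \((\bar x,\bar v)\). The constants below can be chosen uniformly over these pieces.

The pair \((x^+,-A^\top y)\) is at distance \(\mathcal O(\delta)\) from \({\rm aff}\,P\). The linear system \((x',-A^\top y')\in{\rm aff}\,P\) is consistent, since \((\bar x,\bar y)\) solves it. It therefore has a solution at distance \(\mathcal O(\delta)\) from \((x^+,y)\). This gives \(\xi\in\cA_P\) with \(\|\xi-(r,y)\|=\mathcal O(\delta)\). As \(E(r,y)=0\), we have \(\|E(\xi)\|=\mathcal O(\delta)\). Inequality~\eqref{eq:loj} at \((\bar r,\bar y)\) now yields
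\[
\|Ax^+-A\bar x\|+\|v-\bar v\|=\mathcal O(\delta^{1/N}).
\]
By Hoffman's bound~\cite{H52}, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. We apply it to \(\{(x',v')\in P:Ax'=A\bar x,\ v'=\bar v\}\), and find \(x'\) with \(\|x'-x^+\|=\mathcal O(\delta^{1/N})\), \(Ax'=A\bar x\) and \(\bar v\in\partial g(x')\). Then \(\nabla f(x')=-\bar v\), so \(x'\in\cS\). Since \(\|x-x^+\|=\delta\), this proves~\eqref{eq:EB}. The value of \(N\) for the \(\ell_1\) penalty comes from~\eqref{eq:Asigma}.

(b) By the proof of (a), it suffices to show that the derivative of \(E\) on \(\cA_\sigma\) is injective at each real zero, for then~\eqref{eq:loj} holds with \(N=1\). Fix \(\sigma\) of rank \(s\) with \(\cA_\sigma\neq\emptyset\). The second factor in~\eqref{eq:Asigma} is \(\mathcal Y=\lambda y^\sigma+\cU^\perp\), where \(y^\sigma\) does not depend on \(b\) or \(\lambda\). Discard the finitely many \(\lambda\) for which some coordinate \(y_i\) is identically \(w_i\) or \(-w_i\) on \(\mathcal Y\).

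Split \(\{r:\nabla h(r)\in\mathcal Y\}\) into the set \(\mathcal N_0\) where some \(r_i=\pm1\) and the rest \(\mathcal N_1\). The rational map \(\nabla h\) has finite fibers and sends \(\mathcal N_0\) into finitely many proper affine subspaces of \(\mathcal Y\). Hence the semialgebraic set \(\mathcal N_0\) has dimension less than \(m-s\). On \(\mathcal N_1\) the matrix \(H=\nabla^2h(r)\) is invertible, so \(\mathcal N_1\) is a manifold of dimension \(m-s\) with tangent space \(H^{-1}\cU^\perp\).

The real zeros on \(\cA_\sigma\) correspond to the solutions of \(z-r=b\) with \(z\in\cU\) and \(r\in\mathcal N_0\cup\mathcal N_1\). Almost every \(b\) lies outside \(\cU-\mathcal N_0\) and, by Sard's theorem, is a regular value of \((z,r)\mapsto z-r\) on \(\cU\times\mathcal N_1\). For such \(b\) we have \(\cU\cap H^{-1}\cU^\perp=\{0\}\) at every zero. This is the required injectivity.
\end{proof}

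Stationary values are locally constant by Theorem~\ref{th:finite}(a). Hence, in case (b), \(\varphi\) has the Kurdyka--\L ojasiewicz property with exponent \(1/2\), by~\cite[Lemma~2.1 and Prop.~2.2]{LPWY24}.

\subsection{Three reductions}
Our examples are easiest to describe as functions of the form
\begin{equation}\label{eq:model}
\Phi(u)=\sum_{i=1}^mw_i\psi(\alpha_i(u))+\sum_{J\in\mathcal J_0}\|u_J\|+\langle c,u\rangle,
\end{equation}
where the \(\alpha_i\) are affine and \(\mathcal J_0\) is a possibly empty family of disjoint groups. A variable outside these groups is called \emph{free}. An \emph{instance} means the objective of~\eqref{eq:P} with the group penalty and \(\lambda=1\). It is an \(\ell_1\) instance when all groups are singletons.

\begin{lemma}\label{lem:linear}
Suppose that \(c_1\ne0\) and that \(u_1\) is free in~\eqref{eq:model}. Near any point \(\bar u\), an invertible affine change of variables turns \(\Phi\) into an instance, up to a constant. The groups of this instance are those of \(\mathcal J_0\) together with singletons, and the singleton variables are positive at the image of \(\bar u\).
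\end{lemma}
\begin{proof}
Keep the grouped variables. Let \(F\) be the set of free indices other than \(1\), and set
\[
x_j=1+u_j-\bar u_j\quad(j\in F),\qquad x_1=1+\langle c,u-\bar u\rangle-\sum_{j\in F}(u_j-\bar u_j).
\]
This change is invertible because \(c_1\neq0\). Near \(\bar u\), the sum \(|x_1|+\sum_{j\in F}|x_j|\) differs from \(\langle c,u\rangle\) by a constant.
\end{proof}

The next lemma lets us replace a term \(2\log z\), with \(z\) affine, by two observations and one new free variable.

\begin{lemma}\label{lem:log}
For \(z>2/3\),
\[
\psi(\omega)+\psi(3z-\omega)=2\log z+\log9+R(z,\omega),
\]
where \(R\ge0\), and both \(R\) and \(\nabla R\) vanish when \(\omega=\omega(z):=(3z+\sqrt{9z^2-4})/2\).
\end{lemma}
\begin{proof}
The identity
\begin{equation}\label{eq:twosq}
(1+p^2)(1+a^2)=(p+a)^2+(1-pa)^2
\end{equation}
gives \(R(z,\omega)=\psi\bigl((1-\omega(3z-\omega))/(3z)\bigr)\), and \(\omega(z)(3z-\omega(z))=1\).
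\end{proof}

The last reduction makes a local minimizer global.

\begin{lemma}\label{lem:global}
Let \(\bar x\) be a local minimizer of an instance \(\varphi\) on \(\R^n\). There are an instance \(\tilde\varphi(x,x')=\varphi(x)+\Gamma(x,x')\) and an affine map \(T\) with the following properties.
\begin{enumerate}
\item[(a)] \(\Gamma\) adds \(2n\) singleton groups and \(2n\) observations with integer weights. If the design matrix of \(\varphi\) is injective, so is that of \(\tilde\varphi\).
\item[(b)] For \(x\) near \(\bar x\), the function \(\Gamma\) is differentiable at \((x,Tx)\) and attains its global minimum there.
\item[(c)] \((\bar x,T\bar x)\) is a global minimizer of \(\tilde\varphi\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(\Xi_0=\min_p\{|p|+\psi(2p-2)\}\). Since \(\Xi_0\le1<\log5\), the minimum is attained at some \(p_*>0\). Define
\[
\Xi(\alpha,\xi,\zeta)=|\xi|+|\zeta|+\psi(2\xi+2\zeta-2)+\psi(\xi-\zeta-\alpha).
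\]
Then \(\Xi\ge\Xi_0+\psi(\xi-\zeta-\alpha)\ge\Xi_0\). For \(|\alpha|<p_*\), equality holds at the positive values \(\xi=(p_*+\alpha)/2\) and \(\zeta=(p_*-\alpha)/2\). For \(|\alpha|\ge2\), either \(|\xi-\zeta|\ge3/2\) or \(|\xi-\zeta-\alpha|\ge1/2\). In both cases \(\Xi\ge\Xi_0+1/5\).

Choose \(\epsilon>0\) such that \(\varphi(x)\ge\varphi(\bar x)\) for \(\|x-\bar x\|_\infty\le2\epsilon\), and a positive integer \(W\ge5\varphi(\bar x)\). With \(x'=(\xi,\zeta)\in\R^{2n}\), put
\[
\Gamma(x,x')=W\sum_{j=1}^n\Xi\bigl((x_j-\bar x_j)/\epsilon,\ \xi_j/W,\ \zeta_j/W\bigr).
\]
Given \(x\), the new residuals determine \(x'\), so (a) holds. The equality case above defines \(T\) and gives (b). Finally, \(\tilde\varphi\ge\varphi(\bar x)+nW\Xi_0\) everywhere: inside the box this follows from the choice of \(\epsilon\), and outside it from \(\varphi\ge0\) and the choice of \(W\).
\end{proof}

\subsection{Exponentially small orders}
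For polynomials, exponentially flat points come from chains such as \(\sum_j(u_{j+1}-u_j^2)^2+u_k^2\); see~\cite{K99}. Each link of this chain has a curve of critical points, which Theorem~\ref{th:finite} forbids in our setting. We therefore use links that contain one term of \emph{negative} weight, and let the next link cancel that term.

\begin{lemma}\label{lem:link1}
Near \((\sqrt3,\sqrt3)\), the function
\[
\Psi(p,a)=\psi(p)+\psi(a)+3\psi(p/3)+3\psi(a/3)-4\psi\bigl((p+a)/2\bigr)
\]
equals a constant plus \((pa-3)^2\) times a positive analytic function.
\end{lemma}
\begin{proof}
Put \(e=pa-3\) and \(B=1+(p+a)^2/4\). By~\eqref{eq:twosq}, up to a constant,
\[
\Psi=\log\Bigl(1+\frac{e^2+4e}{4B}\Bigr)+3\log\Bigl(1+\frac{e^2-12e}{36B}\Bigr)=\frac{B-2}{3B^2}\,e^2+\mathcal O(e^3).
\]
At \((\sqrt3,\sqrt3)\) we have \(e=0\) and \(B=4\).
\end{proof}

In this link the weight is multiplied by four. In the next one it grows only by an additive constant.

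\begin{lemma}\label{lem:link2}
For an integer \(j\ge1\) and positive arguments, let
\begin{gather*}
F_j(r)=2j\log r+\psi\bigl(\sqrt j\,(r-1)\bigr),\qquad v_j(p,a,a')=\frac{j}{j+1}(p+a+a'-2),\\
\Psi_j(p,a,a')=F_j(p)+F_j(a)+F_j(a')-(2j+2)\log v_j(p,a,a').
\end{gather*}
There are real analytic functions \(a(p)\) and \(a'(p)\) near \(p=1\), with \(a(1)=1\) and \(a'(1)=1+1/j\), such that at \((p,a(p),a'(p))\),
\[
\nabla\Psi_j=0\qquad\text{and}\qquad v_j=1+\mathcal O((p-1)^2).
\]
\end{lemma}
\begin{proof}
We have
\[
\frac{F_j'(r)}{2j}=\frac1r+\frac{r-1}{1+j(r-1)^2}=1+(r-1)^2+\mathcal O((r-1)^3).
\]
Put \(v=2j/F_j'(p)=1+\mathcal O((p-1)^2)\). The equation \(F_j'(r)=2j/v\) is the cubic equation
\[
jr^3-2jr^2+(j+1)r-v\bigl[(j+1)r^2-(2j+1)r+j+1\bigr]=0,
\]
and \(p\) is one of its roots. At \(p=1\) the cubic equals \((r-1)^2(jr-j-1)\). Dividing by \(r-p\) thus leaves a quadratic with real analytic coefficients, whose roots at \(p=1\) are simple and equal to \(1\) and \(1+1/j\). Let \(a(p)\) and \(a'(p)\) be its roots. The three roots of the cubic sum to \(2+(j+1)v/j\), which says that \(v_j=v\). Each partial derivative of \(\Psi_j\) has the form \(F_j'(r)-2j/v_j\) with \(r\) one of the three roots, and so vanishes.
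\end{proof}

\begin{theorem}\label{th:lower}
For every integer \(k\ge1\), there are the following instances of Problem~\eqref{eq:P} with \(g=\|\cdot\|_1\).
\begin{enumerate}
\item[(a)] An instance with integer weights, \(m=5k+4\) and \(n=3k+3\), and a global minimizer at which~\eqref{eq:EB} fails for every \(q>2^{-k}\).
\item[(b)] An instance with unit weights, \(m=2k^2+5k+2\) and \(n=4k+2\), and a stationary point at which~\eqref{eq:EB} fails for every \(q>2^{-k}\).
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we construct an instance with injective \(A\) and an analytic curve \(x(t)\) such that
\begin{equation}\label{eq:flat}
\dot x(0)\neq0,\qquad\nabla\varphi(x(t))=\mathcal O(t^{2^k}).
\end{equation}
This suffices. Indeed, \(x(0)\) is isolated in \(\cS\) by Theorem~\ref{th:finite}(a), so \(\dist(x(t),\cS)\) is comparable to \(|t|\). On the other hand, \(\|\cG(x(t))\|\le\|\nabla\varphi(x(t))\|\) because \({\rm prox}_g\) is nonexpansive.

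(a) Take \(p_0,a_0,\dots,a_{k-1}\) as variables, and define the linear functions \(p_{j+1}=(p_j+a_j)/2\). Let \(\chi(p)=\psi(p)+\psi(p-\sqrt3)-\sqrt3\,p/2\), so that \(\chi'(\sqrt3)=0\) and \(\chi''(\sqrt3)=7/4\). Put
\begin{align*}
\Phi&=\sum_{j=0}^{k-1}4^j\Psi(p_j,a_j)+4^k\chi(p_k)\\
&=\psi(p_0)+\sum_{j=0}^{k-1}4^j\Bigl[\psi(a_j)+3\psi\Bigl(\frac{p_j}3\Bigr)+3\psi\Bigl(\frac{a_j}3\Bigr)\Bigr]+4^k\Bigl[\psi(p_k-\sqrt3)-\frac{\sqrt3}2p_k\Bigr].
\end{align*}
The second line has the form~\eqref{eq:model} with \(3k+2\) observations, \(k+1\) free variables and \(c\neq0\), and the residuals determine the variables. By the first line and Lemma~\ref{lem:link1}, the point \(\sqrt3\,\one\) is a local minimizer.

Consider the curve \(p_0=\sqrt3+t\), \(a_j=3/p_j\). Along it the \(p_j\) are the Newton iterates for \(\sqrt3\), and
\[
p_{j+1}-\sqrt3=\frac{(p_j-\sqrt3)^2}{2p_j}.
\]
Every link has zero gradient on this curve, so \(\nabla\Phi=4^k\chi'(p_k)\nabla p_k=\mathcal O(t^{2^k})\). Apply Lemma~\ref{lem:linear} and then Lemma~\ref{lem:global}, which adds \(2k+2\) observations and \(2k+2\) variables. The lifted curve passes through a global minimizer at \(t=0\). It satisfies~\eqref{eq:flat} because \(\nabla\Gamma\) vanishes on it.

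(b) Take \(p_1\) and \(a_j,a_j'\), \(1\le j\le k\), as variables, and define the affine functions \(p_{j+1}=v_j(p_j,a_j,a_j')\). Put
\begin{align*}
\Phi&=\sum_{j=1}^k\Psi_j(p_j,a_j,a_j')+(2k+2)(\log p_{k+1}-p_{k+1})\\
&=2\log p_1+\sum_{j=1}^k\Bigl[\psi\bigl(\sqrt j\,(p_j-1)\bigr)+F_j(a_j)+F_j(a_j')\Bigr]-(2k+2)p_{k+1}.
\end{align*}
Let \(p_1=1+t\), and choose \(a_j\) and \(a_j'\) successively by Lemma~\ref{lem:link2}. Then \(p_{k+1}-1=\mathcal O(t^{2^k})\), and the first line gives \(\nabla\Phi=\mathcal O(t^{2^k})\).

The second line contains the terms \(2\log p_1\), \(2j\log a_j\) and \(2j\log a_j'\), whose arguments exceed \(2/3\) for small \(t\). Replace each term \(2j\log z\) by \(j\) copies of \(\psi(\omega)+\psi(3z-\omega)\), using one new variable \(\omega\) for that term, and extend the curve by \(\omega=\omega(z)\). By Lemma~\ref{lem:log}, the gradient estimate is unchanged. We now have a function~\eqref{eq:model} with \(2(2k+1)\) free variables, \(c\ne0\), and \(2+3k+\sum_{j=1}^k4j=2k^2+5k+2\) observations of unit weight. The residuals determine the variables. Lemma~\ref{lem:linear} turns it into an \(\ell_1\) instance that satisfies~\eqref{eq:flat}.
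\end{proof}

\begin{remark}
By Theorems~\ref{th:eb} and~\ref{th:lower}, the best order valid for all weighted \(\ell_1\) problems with \(m\) observations is \(2^{-\Theta(m)}\). For unit weights, no order of the form \(1/{\rm poly}(m,n)\) is valid for all data.
\end{remark}

\section{The group penalized problem}\label{sec:group}
In this section, we show that Theorem~\ref{th:finite} fails for the group penalty. At a stationary point, each nonzero group puts the dual vector \(y\) on a quadric \(\|A_J^\top y\|=\lambda\). We begin with a curve that lies on suitable quadrics. Let
\[
\ell_1=t^2+1,\qquad\ell_2=t^2+t+1,\qquad\ell_3=2t^2+1,\qquad D=\ell_1\ell_2\ell_3,
\]
and define curves in \(\R^6\), with coordinates indexed by the ordered pairs \(i\ne j\), by
\[
Y_{ij}(t)=\ell_i/\ell_j,\qquad Z_{ij}(t)=1/Y_{ij}(t),\qquad\Delta(t)=Y(t)-\one .
\]
Then \(Y(0)=Z(0)=\one\) and \(\dot Z(0)=-\dot Y(0)\ne0\). The product of the six \(Y_{ij}\) is one, so
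\begin{equation}\label{eq:normal}
\langle Z(t),\dot Y(t)\rangle=0.
\end{equation}
The \(\ell_i\) are pairwise coprime and form a basis of the polynomials of degree at most two. By partial fractions, \(1\) and the \(Y_{ij}\) span \(\{p/D:\deg p\le6\}\). Consequently,
\begin{equation}\label{eq:span}
{\rm span}\{\Delta_{ij}\}={\rm span}\{t/D,t^2/D,\dots,t^6/D\}.
\end{equation}
The next proof uses the correspondence between sums of squares and convex quadrics that is familiar from theta bodies~\cite{GPT10}.

\begin{lemma}\label{lem:ellipsoids}
For \(J=1,\dots,5\), there are an injective matrix \(M_J\in\R^{7\times6}\), a vector \(c_J\in\R^7\), and a rational function \(\mu_J\), finite and positive at \(0\), such that \(U_J(t):=c_J-M_JY(t)\) satisfies
\[
\|U_J(t)\|\equiv1,\qquad U_J(0)\notin{\rm range}(M_J),\qquad Z(t)\equiv\frac12\sum_{J=1}^5\mu_J(t)M_J^\top U_J(t).
\]
\end{lemma}
\begin{proof}
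Each \(\ell_i\) is comparable to \(1+t^2\) on \(\R\), and
\[
\langle\one,\Delta\rangle=\sum_{i<j}\frac{(\ell_i-\ell_j)^2}{\ell_i\ell_j}.
\]
Hence \(\langle\one,\Delta\rangle\) and \(\|\Delta\|^2\) are both comparable to \(t^2/(1+t^2)\). For \(e\perp\dot Y(0)\), the function \(\langle e,\Delta\rangle\) is bounded and vanishes to second order at \(0\), so \(|\langle e,\Delta\rangle|\le C\|e\|t^2/(1+t^2)\). Also \(\one\perp\dot Y(0)\) by~\eqref{eq:normal}. Therefore there is \(\gamma>0\) such that, for every \(e\in\dot Y(0)^\perp\) close to \(\one\),
\[
\langle e,\Delta(t)\rangle-\gamma\|\Delta(t)\|^2\ge0\qquad(t\in\R).
\]
The left side equals \(p/D^2\) for a nonnegative polynomial \(p\) with \(\deg p\le12\) and \(p(0)=0\). Write \(p=p_1^2+p_2^2\) with real polynomials. Then \(\deg p_i\le6\) and \(p_i(0)=0\), so \(p_i/D\) is a linear form in \(\Delta\) by~\eqref{eq:span}. Thus \(\langle e,\Delta\rangle\equiv\Delta^\top S\Delta\) for some positive definite \(S\).

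Put \(\varrho^2=1+e^\top S^{-1}e\) with \(\varrho>0\), and
\[
U(t)=\varrho^{-1}\bigl(S^{-1/2}e-2S^{1/2}\Delta(t),\ 1\bigr)\in\R^7.
\]
Then \(\|U\|\equiv1\), and \(U=c-MY\) with \(M\) injective. The last row of \(M\) is zero, so \(U(0)\notin{\rm range}(M)\). Moreover, \(M^\top U(0)=2e/\varrho^2\).

Carry out this construction for a basis \(e_1,\dots,e_5\) of \(\dot Y(0)^\perp\) whose vectors are close to \(\one\) and have mean \(\one\). Differentiating \(\|U_J\|^2=1\) gives \(M_J^\top U_J(t)\perp\dot Y(t)\). For small \(t\), these five vectors therefore form a basis of \(\dot Y(t)^\perp\), which contains \(Z(t)\) by~\eqref{eq:normal}. The coordinates of \(Z(t)\) in this basis are rational in \(t\) by Cramer's rule, and they are positive at \(t=0\).
\end{proof}

These data give a curve of critical points. To make them local minimizers, we split one group into several, all but one of very small norm. A small group contributes a large curvature.

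\begin{lemma}\label{lem:curve}
There are a function \(\Phi_0\) of the form~\eqref{eq:model}, with unit weights and groups of size seven, a linear map \(z(\cdot)\) into \(\R^6\), and an analytic curve \(u(t)\) near \(t=0\), such that \(z(u(t))=Z(t)\) and
\[
\Phi(u)=2\sum_{i\ne j}\log z_{ij}(u)+\Phi_0(u)
\]
is constant on the curve and has a local minimum at \(u(0)\).
\end{lemma}
\begin{proof}
\emph{Step 1: a critical curve.} Choose a polynomial \(D_1\) with \(D_1(0)\neq0\) and an integer \(d\ge1\) such that \(1,\mu_1,\dots,\mu_5\) belong to \(\{p/D_1:\deg p\le d\}\). Let \(\beta_k=t^k/D_1\) for \(1\le k\le d\). We use groups \(u_J\in\R^7\) with the labels \(J=1,\dots,5\) and \(J=(k,\pm)\). For the latter labels, set \((M_J,c_J,U_J)=(M_1,c_1,U_1)\). Define
\[
z(u)=\frac12\sum_JM_J^\top u_J,\qquad\Phi_1(u)=2\sum_{i\neq j}\log z_{ij}(u)+\sum_J\bigl(\|u_J\|-\langle c_J,u_J\rangle\bigr).
\]
For \(0<\epsilon<\mu_1(0)/(2d)\), let \(u(t)\) be given by
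\[
u_1=(\mu_1-2d\epsilon)U_1,\qquad u_J=\mu_JU_J\quad(2\le J\le5),\qquad u_{(k,\pm)}=(\epsilon\pm\beta_k)U_1 .
\]
The scalar factors are positive for small \(t\), and \(z(u(t))=Z(t)\) by Lemma~\ref{lem:ellipsoids}. Hence
\[
\nabla_{u_J}\Phi_1(u(t))=M_JY(t)+U_J(t)-c_J=0 .
\]
In particular, the nonzero vector \(\dot u(0)\) lies in the kernel of \(H=\nabla^2\Phi_1(u(0))\).

\emph{Step 2: curvature on the affine hull of the curve.} All coordinates of \(u(t)\) belong to \(\mathcal W=\{p/(D_1D):\deg p\le d+6\}\). A basis of \(\mathcal W\) consists of \(1\) and \(\eta_l=t^l/(D_1D)\), \(1\le l\le d+6\). Write
\[
u(t)=u(0)+\sum_{l=1}^{d+6}\eta_l(t)X_l,\qquad\mathcal T={\rm span}\{X_l\}.
\]
Here \(X_1\) is a nonzero multiple of \(\dot u(0)\). For \(a=(a_2,\dots,a_{d+6})\), let \(\Lambda_a\) be the linear functional on \(\mathcal W\) with \(\Lambda_a(1)=\Lambda_a(\eta_1)=0\) and \(\Lambda_a(\eta_l)=a_l\) for \(l\ge2\). Applying it to each coordinate of \(u(\cdot)\) gives \(X=\sum_{l\ge2}a_lX_l\), and \(z(X)=\Lambda_a(Z)\).

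Let \(\Pi\) be the orthogonal projection onto \(U_1(0)^\perp\). The Hessian of the norm at \(\epsilon U_1(0)\) is \(\Pi/\epsilon\). We drop the nonnegative contributions of the first five groups and use the parallelogram law to get
\begin{align*}
X^\top HX&\ge-2\|\Lambda_a(Z)\|^2+\frac1\epsilon\sum_{k,\pm}\bigl\|\Pi\Lambda_a((\epsilon\pm\beta_k)U_1)\bigr\|^2\\
&\ge-2\|\Lambda_a(Z)\|^2+\frac2\epsilon\sum_{k=1}^d\bigl\|\Pi M_1\Lambda_a(\beta_k\Delta)\bigr\|^2 .
\end{align*}
In the second line we used \(U_1=U_1(0)-M_1\Delta\). Neither \(\Lambda_a(Z)\) nor the last sum depends on \(\epsilon\). The matrix \(\Pi M_1\) is injective by Lemma~\ref{lem:ellipsoids}. By~\eqref{eq:span}, the products \(\beta_k\Delta_{ij}\) span the same space as \(\eta_2,\dots,\eta_{d+6}\). So the last sum is a positive definite form in \(a\). Fix \(\epsilon\) so small that \(X^\top HX>0\) for all \(a\neq0\). As \(HX_1=0\), the matrix \(H\) is positive definite on \(\mathcal T\cap\dot u(0)^\perp\).

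\emph{Step 3: the remaining directions.} Let \(\{n_i\}\) be an orthonormal basis of \(\mathcal T^\perp\), and put
\[
\Phi(u)=\Phi_1(u)+\sum_i\psi\bigl(W\langle n_i,u-u(0)\rangle\bigr).
\]
The new terms and their gradients vanish on the curve. They add \(2W^2\) times the projection onto \(\mathcal T^\perp\) to \(H\). Hence, for large \(W\), \(\nabla^2\Phi(u(0))\) is positive definite on \(\dot u(0)^\perp=(\mathcal T\cap\dot u(0)^\perp)\oplus\mathcal T^\perp\). Every point near \(u(0)\) has the form \(u(t)+X\) with small \(t\) and small \(X\perp\dot u(0)\). Since \(\nabla\Phi(u(t))=0\), Taylor's formula gives \(\Phi(u(t)+X)\ge\Phi(u(t))=\Phi(u(0))\).
\end{proof}

\begin{theorem}\label{th:group}
There is a group penalized Student's \(t\)-regression problem, with unit weights and groups of sizes one and seven, that has a nonconstant analytic arc of global minimizers with pairwise different fitted vectors.
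\end{theorem}
\begin{proof}
Start from Lemma~\ref{lem:curve}. Replace each term \(2\log z_{ij}\) by \(\psi(\omega_{ij})+\psi(3z_{ij}-\omega_{ij})\), and extend the curve by \(\omega_{ij}=\omega(Z_{ij}(t))\). By Lemma~\ref{lem:log}, this adds a constant and a nonnegative function that vanishes on the curve. Next add \(\psi(2\rho)+\rho\) in a new free variable \(\rho\), and hold \(\rho\) at the local minimizer \((\sqrt3-2)/2\) of that term.

The result has the form~\eqref{eq:model}, is constant on the extended curve, and has a local minimum at \(t=0\). Lemma~\ref{lem:linear}, applied with the free variable \(\rho\), turns it into an instance. By Lemma~\ref{lem:global}(b) and (c), the lifted curve consists of global minimizers of a larger instance for small \(t\). We replace integer weights by repeated observations. Finally, the two residuals containing \(\omega_{ij}\) that we introduced first add up to \(3Z_{ij}(t)\). Since \(\dot Z(0)\ne0\), different small values of \(t\) give different fitted vectors.
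\end{proof}

\begin{remark}
The cosine designs tested in~\cite{Z24} satisfy \(AA^\top=I\). This property alone does not exclude the examples of Theorems~\ref{th:lower} and~\ref{th:group}, if \(n\) is allowed to grow. Take \(\theta>\|A\|\) and write \(\theta^2I-AA^\top=\sum_ja_ja_j^\top\) with \(\|a_j\|\|w\|<\lambda\). Append the \(a_j\) as singleton groups. Since \(\|\nabla h\|\le\|w\|\), the new variables vanish at every stationary point, and \(\dist(0,\partial\varphi)\) is unchanged where they vanish. Rescaling \(x\) by \(\theta\) then makes the rows orthonormal.
\end{remark}

\section{Conclusions}\label{sec:con}
The two Student's \(t\)-regression benchmarks have different stationary sets. With the \(\ell_1\) penalty there are finitely many fitted vectors for all data. The KKT residual mapping is subregular of order one for almost all data, but its order can be exponentially small. With the group penalty, even the optimal fitted vectors can form a continuum.

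One quantitative question remains. For unit weights, our bounds on the logarithm of the reciprocal of the worst order are \(\Omega(\sqrt m)\) and \(\mathcal O(m)\), and the lower bound is proved at a stationary point only. We do not know the exact growth, or whether the order at local minimizers of unweighted problems is bounded below by an inverse polynomial.

\end{document}
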